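# POSITIVE DYNAMIC PROGRAMMING BY A SINGLE IMPROVEMENT STEP

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let the *states* $S$ and the *acts* $A$ be nonempty Borel subsets of complete separable metric spaces. Taking act $a$ in state $s$ leads to a state $s'$ with distribution $q(\cdot\mid s,a)$ and pays $r(s,a,s')$. Both $q$ and $r$ are Borel measurable, and $0\le r\le R$ for some constant $R$. A *plan* $\pi$ draws the act of each day from a distribution that depends Borel measurably on the history so far. A Borel map $f:S\to A$ gives the *stationary* plan which takes act $f(s)$ at every visit to $s$; we call this plan $f$ as well.

Write $E_s^\pi$ for expectation over the sequence $s_1=s,a_1,s_2,a_2,\dots$ generated by $\pi$, and put $r_n(\pi)(s)=E_s^\pi r(s_n,a_n,s_{n+1})$. The total return and the discounted return are

$$I(\pi)=\sum_{n\ge1}r_n(\pi),\qquad I_\beta(\pi)=\sum_{n\ge1}\beta^{n-1}r_n(\pi),\quad 0\le\beta<1. \tag{1}$$

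The main theorem of Blackwell [3] says that, on average over a given initial distribution, stationary plans come arbitrarily close to the best total return. Three routes to it are known to us.

**Route (i).** Blackwell deduces it from the existence of nearly optimal stationary plans in the discounted case [2]. There an arbitrary plan is first replaced by a Markov plan, using the selection theorem of Blackwell and Ryll-Nardzewski [4]. A stationary plan is then extracted from the fixed point of a contraction built from that Markov plan.

**Route (ii).** One shows that the optimal return is upper semianalytic and satisfies the optimality equation, and applies a selection theorem for analytic sets (Strauch [15]; Bertsekas and Shreve [1]).

**Route (iii).** One disintegrates the discounted occupation measure of a plan, shows that the resulting randomized stationary plan has the same occupation measure (Borkar [5]; Feinberg and Rothblum [8]), and then removes the randomization (Feinberg [7]).

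The proof below uses no Markov reduction, fixed point theorem, optimality equation, disintegration or general selection theorem. It consists of one telescoping identity, applied twice, and one change of plan on a compact set. It also covers the case of an infinite supremum, which [3] excludes.

**THEOREM.** *Let $S,A,q,r$ be as above, let $p$ be a probability distribution on $S$, and put $v=\sup_\pi\int I(\pi)\,dp\le\infty$. For every real $t<v$ there is a stationary plan $f$ with*

$$\int I(f)\,dp>t. \tag{2}$$

For finite $v$ and $t=v-\epsilon$, this is theorem 1 of [3].

The ingredients have a history. The passage to $\beta<1$ is Blackwell's [3], and improvement of stationary plans is Howard's [10]. Identity (4) below is the performance difference lemma of Kakade and Langford [11]. The closest earlier arguments are their theorem 6.2 and the work of Scherrer and Geist [14]. The latter point out that a plan optimized against the occupation measure of a rival plan does about as well as the rival. Those arguments are set in finite models, use randomized plans, and compare with a best act at every state. In a Borel model a best act may not exist, and nearly best acts may admit no Borel choice. Our contribution is to avoid that comparison: it is enough to improve on one compact set, where the classical device of taking the least point of each section supplies the new acts.

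## 2. Proof

We use two textbook facts [12, theorems 15.6 and 17.11]. First, every Borel subset of a complete separable metric space is Borel isomorphic to a Borel subset of the line. So we may assume $S,A\subset\mathbb R$. Second, a finite Borel measure on the plane gives each Borel set the supremum of the measures of its compact subsets.

Choose $\pi$ with $\int I(\pi)\,dp>t$. By monotone convergence, fix $\beta<1$ with $\int I_\beta(\pi)\,dp>t$. For a bounded Borel function $u$ on $S$, put

$$D_u(s,a)=\int[r(s,a,s')+\beta u(s')]\,q(ds'\mid s,a)-u(s). \tag{3}$$

For any plan $\sigma$ we have $E_s^\sigma D_u(s_n,a_n)=r_n(\sigma)(s)+\beta E_s^\sigma u(s_{n+1})-E_s^\sigma u(s_n)$. Multiply by $\beta^{n-1}$ and sum. The terms in $u$ telescope, leaving

$$I_\beta(\sigma)(s)-u(s)=\sum_{n\ge1}\beta^{n-1}E_s^\sigma D_u(s_n,a_n). \tag{4}$$

Let $\mu=\sum_{n\ge1}\beta^{n-1}\mu_n$, where $\mu_n$ is the distribution of $(s_n,a_n)$ under $\pi$ when $s_1$ has distribution $p$. Let $m$ be the marginal of $\mu$ on $S$. Both have total mass $1/(1-\beta)$, and all discounted returns lie between $0$ and $R/(1-\beta)$. So, given $\delta>0$, we can choose a stationary $f$ which is nearly best *among stationary plans, as judged by $m$*:

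$$\int I_\beta(g)\,dm\le\int I_\beta(f)\,dm+\delta^2\qquad\text{for all stationary }g. \tag{5}$$

Put $u=I_\beta(f)$ and $D=D_u$. Then $D\le R/(1-\beta)$, and conditioning on the first move of $f$ gives $D(s,f(s))=0$ for all $s$. We claim that

$$\mu\{D>\delta\}\le\delta. \tag{6}$$

Let $K$ be a compact subset of $\{D>\delta\}$, and let $C$ be its projection on $S$. Define

$$g(s)=\min\{a:(s,a)\in K\}\quad\text{for }s\in C,\qquad g(s)=f(s)\quad\text{for }s\notin C. \tag{7}$$

The map $g$ is Borel, because $C$ is compact and each set $\{s\in C:g(s)\le x\}$ is the projection of the compact set $K\cap\{a\le x\}$. Also $D(s,g(s))\ge\delta1_C(s)$ for all $s$. Apply (4) with $\sigma=g$. Every term on the right is nonnegative, and keeping only the first gives $I_\beta(g)-u\ge\delta1_C$. Hence, by (5),

$$\delta^2\ge\delta\,m(C)\ge\delta\,\mu(K). \tag{8}$$

Taking the supremum over $K$ proves (6).

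Now apply (4) with $\sigma=\pi$, and integrate with respect to $p$. By (6),

$$\int I_\beta(\pi)\,dp-\int u\,dp=\int D\,d\mu\le\frac{\delta}{1-\beta}+\frac{R}{1-\beta}\,\mu\{D>\delta\}\le\frac{(1+R)\delta}{1-\beta}. \tag{9}$$

For small enough $\delta$, therefore, $\int u\,dp>t$. Since $r\ge0$, we have $I(f)\ge u$, and (2) follows. ∎

## 3. Remarks

(1) The argument also yields the discounted result on which [3] relies: *for bounded $r$, $\beta<1$, any $p$ and any $\epsilon>0$, there is a stationary $f^*$ such that $p\{I_\beta(f^*)>I_\beta(\pi)-\epsilon\}=1$ for every $\pi$.*

Adding a constant, assume $r\ge0$. The argument from (3) to (9) applies to every $\pi$ and $\beta$. Bounding $D$ by its positive part in (4) gives

$$\int\bigl(I_\beta(\pi)-I_\beta(f)\bigr)^+dp\le\int D^+d\mu\le\frac{(1+R)\delta}{1-\beta}. \tag{10}$$

Choose stationary plans $f_1,f_2,\dots$ to maximize $\int w\,dp$, where $w=\sup_kI_\beta(f_k)$. The maximum is attained, since countably many sequences can be merged into one. Adjoining another stationary plan cannot raise the integral, so each stationary plan has discounted return at most $w$, $p$-almost everywhere. By (10), the same holds for each plan $\pi$.

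Take $0<\eta<(1-\beta)\epsilon$, and let $f^*(s)=f_k(s)$ for the first $k$ with $I_\beta(f_k)(s)>w(s)-\eta$. Since $w\ge I_\beta(f_k)$, we have

$$D_w(s,f^*(s))\ge I_\beta(f_k)(s)-w(s)>-\eta.$$

So (4) gives $I_\beta(f^*)\ge w-\eta/(1-\beta)>w-\epsilon$, as required.

(2) The other two theorems of [3] have well-known direct proofs, which we recall for completeness; for the first, compare [6, theorem 2.12.1]. Put $T_au(s)=\int[r(s,a,\cdot)+u(\cdot)]\,dq(\cdot\mid s,a)$.

*If $u\ge0$ is Borel and $u\ge T_au$ for all $a$, then $I(\pi)\le u$ for all $\pi$.* Indeed, induction on $n$ gives $u(s)\ge\sum_{k\le n}r_k(\pi)(s)+E_s^\pi u(s_{n+1})$. Drop the last term and let $n\to\infty$.

*If $A$ is countable and $U=\sup_aT_a$, then $U^n0$ increases to $\sup_\pi I(\pi)$, which is the least nonnegative fixed point of $U$.* Since $U$ is monotone, the Borel functions $U^n0$ increase to a limit $w$ lying below every nonnegative fixed point. Monotone convergence gives $Uw=w$, so $I(\pi)\le w$ by the preceding statement. Conversely, enumerate $A$ and consider $n$ days of play. With $k$ days left, take the first act which comes within $\eta$ of the supremum defining $U^k0$ at the current state. This earns at least $U^n0-n\eta$, so $\sup_\pi I(\pi)\ge w$.

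(3) The hypothesis that $A$ is a Borel set was needed only for the approximation by compact sets. It cannot simply be dropped. Let $A$ be a Bernstein subset of the unit square, so that neither $A$ nor its complement contains an uncountable compact set, and give $A$ the relative Borel $\sigma$-field. The states are the points of $[0,1]$, with $p$ uniform, and an absorbing state which pays nothing. In state $s\in[0,1]$, the act $(x,y)$ pays $1$ if $x=s$ and $0$ otherwise, and leads to the absorbing state.

The set $A$ has outer length $1$ on each vertical segment. So assigning to $E\cap A$, for Borel $E$, the length of $\{y:(s,y)\in E\}$ defines a probability distribution on $A$, measurable in $s$. Drawing the first act from it earns $1$, so $v=1$. Suppose a measurable $f$ earned $1$ on a set of positive measure. By Lusin's theorem it would be continuous on an uncountable compact subset of that set, where it is also one-to-one. The image would be an uncountable compact subset of $A$, which is impossible. Thus $\int I(f)\,dp=0$ for every stationary $f$.

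(4) For finite optimal return, Ornstein [13] and Frid [9] obtain stationary plans which earn any prescribed fraction $\lambda<1$ of the optimal return. This holds at every state when $S$ is countable, and at $p$-almost every state in the Borel case. Those stronger conclusions are not reproved here.
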